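# Exact Posterior Collapse in Nonlinear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) that is given many latent units leaves most of them unused. We prove that the objective forces this, for unrestricted nonlinear encoders and decoders, data-dependent variances, any training set and any fixed noise level. At every local minimum, the number of active units has a bound that does not depend on the latent dimension, and every other unit equals the prior exactly. At a global minimum, the bound depends only on the diameter of the targets in units of the noise. The optimal ELBO therefore stops improving at a finite latent dimension. We also show that nonlinear models can keep exponentially more units than the linear theory allows.

## 1 Introduction

A latent variable model with encoder $q(z|x)$, decoder $p(y|z)$ and prior $p(z)$ is usually trained by minimizing

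$$
\mathbb E_x\big[-\mathbb E_{q(z|x)}\log p(y|z)\big]+\beta\,\mathbb E_x D_{KL}\big(q(z|x)\,\|\,p(z)\big).\tag{1}
$$

The case $y=x$ is the $\beta$-VAE. After training, many coordinates of $q(z|x)$ typically coincide with the prior (Burda et al., 2016; Asperti, 2018). This partial posterior collapse is reliable enough that theories of VAE representations assume it, under the name *polarized regime* (Rolínek et al., 2019).

Wang and Ziyin (2022) explained it for linear models: a mode survives exactly when its signal strength exceeds $\beta$ times the decoder variance. Their experiments suggest that nonlinear models behave similarly. However, the linear argument is about the rank of a matrix. A nonlinear model can put a new feature of the data into every unit, and it can also signal through the variances. It is conceivable that each extra unit helps a little, so that none ever collapses.

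We show that this does not happen. Let $n$ be the size of the training set, and let $B$ be half the squared diameter of the targets divided by $\beta$ times the decoder variance. Our contributions are the following.

- **Collapse is unavoidable (Theorem 2, the main result).** Every local minimum has $O(n^2(1+B)^3)$ active units. Every global minimum has at most $N(B)$ active units, whatever the sample size and the dimensions of the data and the latent space.
- **With data-independent variances, the active units obey a spectral law (Theorem 1).** A global minimum then has $e^{O(1+B)}$ active directions.
- **The linear count fails (Theorems 3 and 4).** Local minima can have $\binom n2$ active units, even for scalar targets. With fixed variances, global minima can have $e^{\Omega(B)}$ active directions, which matches Theorem 1.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the upper bounds and Section 5 the examples. All proofs are in the Appendix.

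## 2 Related Works

*Linear decoders.* Dai et al. (2018) showed that an affine decoder with a diagonal posterior prunes surplus units exactly. Their proof uses Hadamard's inequality, and the concavity behind it also drives our argument. Lucas et al. (2019), Wang and Ziyin (2022) and Dang et al. (2024) found the collapse thresholds of linear models.

*Vanishing noise.* For data on a manifold, Dai and Wipf (2019) and Zheng et al. (2022) relate the number of active units to the manifold dimension as the decoder variance tends to zero. Koehler et al. (2022) show that asymptotic optima can use more. We work at fixed noise, assume no geometry, and count a unit as active if it differs from the prior at all.

*Stability of collapsed points.* Dai et al. (2020), Li et al. (2026) and Doutsas and Figliuzzi (2026) study when complete collapse is locally stable. The closest work is Li (2026), who introduced the residual operator $K$ used below. It shows that units which have *already* collapsed have nonnegative curvature if and only if $K\preceq I$. This does not imply that any unit collapses at a given minimum. To our knowledge, that statement was open for general nonlinear models at fixed noise.

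*Self-regularization.* Our dimension count resembles the rank bound for semidefinite programs of Pataki (1998). Our conclusion is analogous to the bounds on the support of nonparametric maximum likelihood estimators in Polyanskiy and Wu (2020).

## 3 Problem Setting

The inputs form a finite set $\mathcal X$ with probabilities $\pi_x\ge 1/n$ and targets $y_x\in\mathbb R^{d_2}$. The encoder is $q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$ on $\mathbb R^{d_1}$, and the decoder is $\mathcal N(f(z),\eta_{\rm dec}^2I)$ with $\eta_{\rm dec}$ fixed. The functions $\mu,\sigma,f$ are arbitrary. The prior is $\gamma=\mathcal N(0,I)$.

Measure $y$ in units of $\sqrt\beta\,\eta_{\rm dec}$. Up to an additive constant, (1) is then $\beta$ times

$$
\sum_x\pi_x\Big[\mathbb E_{q_x}\tfrac12|y_x-f(z)|^2+\tfrac12\sum_{i=1}^{d_1}\big(\mu_i^2(x)+\sigma_i^2(x)-1-\log\sigma_i^2(x)\big)\Big].\tag{2}
$$

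Put $q=\sum_x\pi_xq_x$ and $\nu_z(x)=\pi_xq_x(z)/q(z)$. The best decoder is $f(z)=\sum_x\nu_z(x)y_x$. Substituting it gives a smooth function $L(\mu,\sigma)$ with compact sublevel sets, so global minima exist.

"Local minimum" always refers to $L$. This includes every joint local minimum of (2) with $f\in L^2(\gamma)$, because (2) is convex in $f$ and the best decoder depends continuously on the encoder.

Unit $i$ is **collapsed** if $\mu_i\equiv0$ and $\sigma_i\equiv1$, and **active** otherwise. The best decoder does not depend on collapsed units. Define

$$
B=\tfrac12\max_{x,x'}|y_x-y_{x'}|^2,\qquad \rho=\max_xD_{KL}(q_x\|\gamma),\qquad \varepsilon_i=\max_x|\sigma_i^2(x)-1|.
$$

At a global minimum $\rho\le B$, since otherwise replacing some $q_x$ by $\gamma$ would lower (2). If the variances are required to be independent of $x$, then $\rho\le2B$ at a global minimum. To see this, compare with $\mu(x)=0$ for the mean term, and with complete collapse for the variance term.

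**Notation.** The symbol $\mathbb E$ without a subscript and the norms $\|\cdot\|_p$ of functions on $\mathcal X$ refer to $\pi$. Products of such functions are pointwise. The letters $C,c$ denote positive absolute constants that may change between occurrences. The residual operator of Li (2026) is

$$
(Ka)(x)=\mathbb E_{q_x}\sum_{x'}\nu_z(x')\,(y_x-f(z))\cdot(y_{x'}-f(z))\,a(x').
$$

It is symmetric and positive semidefinite on $L^2(\pi)$, with quadratic form $\mathbb E_q|\operatorname{Cov}(y,a\mid z)|^2$, and $K1=0$.

## 4 Main Results

### 4.1 General Result

We first express the reconstruction loss through the evidence that $z$ gives about $x$. For $h\in\mathbb R^{\mathcal X}$, put

$$
w_x=e^{h_x},\qquad W=\sum_xw_x,\qquad \ell_x(h)=\tfrac12\Big|y_x-\sum_{x'}\frac{w_{x'}}Wy_{x'}\Big|^2,\qquad R(h)=\sum_xw_x\ell_x(h).
$$

Write $\langle F\rangle=\mathbb E_{z\sim\gamma}F(h(z))$, where $h_x(z)=\log(\pi_xq_x(z)/\gamma(z))$. The reconstruction loss is $\langle R\rangle$.

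The **profile** of an active unit is $a_i=\mu_i$ if $\mu_i\not\equiv0$, and $a_i=1-\sigma_i^2$ otherwise. Let $\partial_u$ be the derivative in $h$ along $u\in\mathbb R^{\mathcal X}$. With $J_i=\sigma_i^{-2}-1$, define

$$
\mathcal S_iF(h)=\int_0^\infty e^{-\xi}F(h-\xi J_i)\,d\xi,\qquad 
\mathcal A_i=\tfrac12\big(\mathcal S_i\,\partial_{a_i/\sigma_i^2}^2-\partial_{a_i^2/\sigma_i^2}\big).
$$

The operator $\mathcal A_i$ describes the effect of making unit $i$ slightly stronger.

**Proposition 1.** *At a local minimum:*

1. *$\mathbb E(\mu_i^2+\sigma_i^2)=1$ for every unit.*
2. *Every active unit with $\varepsilon_i\le\frac12$ satisfies $\|a_i-Ka_i\|_\infty\le C(1+B)\,\varepsilon_i\|a_i\|_\infty$.*
3. *For all real coefficients $c_i$ on the active units,*
$$
\sum_ic_i^2\|a_i\|_2^4\ \le\ 2\Big\langle\Big(\sum_ic_i\mathcal A_i\Big)^2R\Big\rangle.\tag{3}
$$

*Parts 1 and 2 hold at every stationary point. At a stationary point with positive semidefinite Hessian, (3) holds when the coefficients are supported on units with $\mu_i\not\equiv0$.*

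*Proof sketch.* Change the strength of each unit $i$ by $c_is$. The right side of (3) is the second-order cost in reconstruction. The left side is the KL saved by rescaling the units afterwards. A unit that signals only through its variance needs a special path, along which a small mean is switched on. $\square$

Inequality (3) says that active units cannot be substitutes: no combination of the $\mathcal A_i$ can nearly cancel.

### 4.2 Nonlinear VAE with Data-Independent $\Sigma$

We begin with the two variance models solved in the linear case by Wang and Ziyin (2022). Here $\Sigma=\operatorname{diag}\sigma^2$.

**Theorem 1.** *Suppose that each $\sigma_i$ is a learnable constant. At a local minimum, the active means are mutually orthogonal in $L^2(\pi)$ and satisfy*

$$
K\mu_i=\sigma_i^2\mu_i,\qquad \|\mu_i\|_2^2=1-\sigma_i^2 .
$$

*Their number is at most $\min\{n-1,\ (1+B)e^{C(1+\rho)}\}$. If instead $\sigma\equiv1$ is fixed, then $K\mu_i=\mu_i$, and $\dim\operatorname{span}\{\mu_i\}$ obeys the same bound.*

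*Proof sketch.* Only $O(\rho)$ units can have $\sigma_i^2<\frac12$. Each of the other active directions contributes at least $\frac12$ to $\operatorname{Tr}K$, which we bound by a covering argument. $\square$

With fixed variances the loss is rotation invariant, so the dimension of the span is the meaningful count.

### 4.3 Nonlinear VAE with Data-Dependent $\Sigma$

This is the model used in practice. Its units need not be orthogonal or even linearly independent, so a rank argument is not available.

**Theorem 2.** *For every data set and every latent dimension $d_1$, the number of active units at any local minimum is at most*

$$
\min\Big\{\,Cn^2(1+B)^3,\ \ \exp\big(e^{C(1+B+\rho)}\big)\Big\}.
$$

*In particular, every global minimum has at most $N(B):=\exp(e^{C(1+2B)})$ active units.*

*At any stationary point with positive semidefinite Hessian, the displayed bound holds for the number of units with $\mu_i\not\equiv0$.*

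*Proof sketch.* Only boundedly many units have large $\varepsilon_i$. For the others, $\mathcal A_i$ is nearly a linear function of the kernel $a_i\otimes a_i$. By part 2 of Proposition 1, these kernels lie near a space of bounded dimension. Too many of them would give a combination that violates (3). $\square$

### 4.4 Implications

**The cause of collapse.** Two facts combine. A data set supports only boundedly many distinct weak features, so sufficiently many weak units must be substitutes. Also, once the scale of a unit is optimized, its KL cost is strictly concave in its strength. Moving information from some substitutes into others then lowers the loss. No failure of optimization or lack of capacity is involved.

**The latent dimension saturates.** Let $L_{\rm RD}$ be the infimum of $\frac12\mathbb E|y-\hat y|^2+I(x;\hat y)$ over all channels $x\mapsto\hat y$. This is the rate–distortion limit of the loss (cf. Alemi et al., 2018).

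**Corollary 1.** *(a) Let $x$ have any distribution, and let $y$ be a bounded function of $x$. The infimum of (2) is the same for all $d_1\ge N(B)$.*

*(b) For a finite data set with $L_{\rm RD}<\frac12\mathbb E|y-\mathbb Ey|^2$, we have $\inf_{d_1}\min L>L_{\rm RD}$.*

Thus, whenever encoding anything is worthwhile, adding latent units cannot close the gap to the rate–distortion limit.

**Finite networks.** The same concavity applies to decoders of finite width with any likelihood, including autoregressive ones.

**Proposition 2.** *Suppose that $\mu$ and $\log\sigma$ are produced by separate trainable affine output layers. Suppose that the decoder reads $z$ only through $Uz$, where $U\in\mathbb R^{d_h\times d_1}$ is trainable. At any local minimum of (1) in weight space with finite loss, at most $nd_h(d_h+3)/2$ units have $\mu_i\not\equiv0$.*

## 5 Examples

By Wang and Ziyin (2022), an optimal linear model has at most $\min(n,d_2)$ active directions, and for centered data at most $B$. None of these bounds extends to all minima of nonlinear models.

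**Theorem 3.** *Fix $n\ge2$ equally likely inputs with distinct targets, which may be scalars, and fix $d_1\ge\binom n2$. For all sufficiently small $\beta$, the model with data-dependent variances has a local minimum with at least $\binom n2$ active units.*

*Proof sketch.* Give each pair of inputs its own unit to tell them apart. Handing this task to another unit requires crossing a KL barrier. $\square$

**Theorem 4.** *For every sufficiently large $B$, there is a data set with $y=x$ and the following property. If $\sigma\equiv1$ is fixed and $d_1\ge e^{cB}$, then every global minimum has $\dim\operatorname{span}\{\mu_i\}\ge\lfloor e^{cB}\rfloor$. The linear VAE collapses completely on the same data.*

*Proof sketch.* Take one common point and exponentially many rare, mutually orthogonal ones. To leading order the loss is a sum of pair interactions, and these force the codes of the rare points into a nearly regular simplex. $\square$

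With fixed variances, the worst-case number of active directions at a global minimum is therefore $e^{\Theta(B)}$.

## 6 Outlook

Exact partial collapse is a property of the Gaussian VAE objective itself. Our bounds hold for the worst data and are far larger than the counts seen in practice. With data-dependent variances, we do not know whether $N(B)$ can be made singly exponential. Theorem 3 needs $B$ to be large in terms of $n$, so it does not show that $n^2$ is sharp at fixed $B$. Finally, the last part of Theorem 2 covers any training method that converges to a second-order stationary point of $L$, but we have not proved such convergence.

## Appendix A: Proofs

### A.1 Preliminaries

For smooth $F$, let $[F]_r$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_j}F(h)|/W$ over all $h$, all $0\le j\le r$ and all $\|u_k\|_\infty\le1$. We only consider functions for which every $[F]_r$ is finite. The integrands below are then bounded by a polynomial in $z$ times $q(z)$. This justifies differentiating under the integral and integrating by parts. We have

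$$
\langle w_x\varphi\rangle=\pi_x\mathbb E_{q_x}\varphi,\qquad\langle W\varphi\rangle=\mathbb E_q\varphi,\qquad|\langle F\rangle|\le[F]_0.
$$

Note that $R=\frac1{4W}\sum_{x,x'}w_xw_{x'}|y_x-y_{x'}|^2$, that $\partial R/\partial h_x=w_x\ell_x$, and that $0\le\ell_x\le B$. The quotient rule gives

$$
[R]_r\le C_rB,\qquad
\Big|\frac{\partial^rR}{\partial w_{x_1}\cdots\partial w_{x_r}}\Big|\le C_rBW^{1-r},\qquad
|\partial_{u_1}\cdots\partial_{u_r}(w_x\ell_x)|\le C_rBw_x\prod_k\|u_k\|_\infty,\tag{4}
$$

where $C_r$ depends only on $r$.

The operators $\mathcal S_i$ and $\partial_u$ all commute. Since $\mathcal S_iw_x=\sigma_i^2(x)w_x$, we have $[\mathcal S_iF]_r\le\|\sigma_i^2\|_\infty[F]_r$. Integration by parts in $\xi$ gives $(1+\partial_{J_i})\mathcal S_i=1$.

### A.2 Proof of Proposition 1

*Part 1.* Let $m_i=\mathbb E(\mu_i^2+\sigma_i^2)$. Multiplying $(\mu_i,\sigma_i)$ by a positive constant leaves $\langle R\rangle$ unchanged. Stationarity in this constant gives $m_i=1$. At an arbitrary point, dividing the unit by $\sqrt{m_i}$ lowers $L$ by

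$$
\tfrac12(m_i-1-\log m_i).\tag{5}
$$

*Variation formulas.* Fix a unit, drop its index, and use the parameters $\theta=\mu/\sigma^2$ and $J$. The unit contributes $\theta z-Jz^2/2-\mu^2/(2\sigma^2)-\log\sigma$ to $h$. The derivatives of this expression in $z$, $\theta$ and $J$ are $\theta-zJ$, $z-\mu$ and $(\mu^2+\sigma^2-z^2)/2$.

Gaussian integration by parts gives $\langle z(1+\partial_J)F\rangle=\langle\partial_\theta F\rangle$. If $\mu\equiv0$, it also gives $\langle z^2(1+\partial_J)F\rangle=\langle F\rangle$. Replacing $F$ by $\mathcal SF$, we obtain

$$
\langle zF\rangle=\langle\mathcal S\partial_\theta F\rangle,\qquad\text{and, if }\mu\equiv0,\quad\langle z^2F\rangle=\langle F-\mathcal S\partial_JF\rangle .
$$

Put $\mathcal B(a,u)=\mathcal S\partial_{a/\sigma^2}\partial_u-\partial_{au}$, and let $\mathrm{KL}$ denote the second term of (2). The derivatives obtained by moving $\theta$ along $u$ are

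$$
d\langle F\rangle=\langle\mathcal B(\mu,u)F\rangle,\qquad d\,\mathrm{KL}=\mathbb E[\mu\sigma^2u].\tag{6}
$$

If $\mu\equiv0$, the derivatives obtained by moving $J$ along $u$ are

$$
d\langle F\rangle=\tfrac12\langle\mathcal B(1-\sigma^2,u)F\rangle,\qquad d\,\mathrm{KL}=\tfrac12\mathbb E[(1-\sigma^2)\sigma^2u].\tag{7}
$$

*Part 2.* Take $F=R$, and let $u$ be the indicator of $x$. For either kind of profile, stationarity reads

$$
\langle\mathcal S\partial_{a/\sigma^2}(w_x\ell_x)\rangle-a(x)\langle w_x\ell_x\rangle+\pi_x\sigma^2(x)a(x)=0.\tag{8}
$$

Direct differentiation gives

$$
\langle\partial_a(w_x\ell_x)\rangle=a(x)\langle w_x\ell_x\rangle-\pi_x(Ka)(x).\tag{9}
$$

Now $\mathcal S\partial_{a/\sigma^2}-\partial_a=\partial_{aJ}-\mathcal S\partial_J\partial_{a/\sigma^2}$, and $\|J\|_\infty\le2\varepsilon$. By (4), the first term of (8) differs from (9) by at most $CB\varepsilon\|a\|_\infty\pi_x$. Part 2 follows.

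*Part 3.* Deform each active unit as follows.

- If $\mu_i\not\equiv0$, replace $\mu_i$ by $\sqrt{1+v_i}\,\mu_i$ and keep $\sigma_i$.
- If $\mu_i\equiv0$, replace $J_i$ by $e^{l_i}J_i$. Then set $\mu_i=\sqrt{v_i}\,(1-\sigma_i^2)$, using the new variance, with $v_i\ge0$.

The loss is smooth and even in each $\mu_i$. A smooth even function of $t$ is a smooth function of $t^2$ (Whitney, 1943), so $L$ is smooth in $(l,v)$ up to the faces $v_i=0$.

Since $\mathcal A_i=\frac12\mathcal B(a_i,a_i/\sigma_i^2)$, formula (6) gives

$$
\partial_{v_i}\langle F\rangle=\langle\mathcal A_iF\rangle,\qquad\partial_{v_i}\mathrm{KL}=\tfrac12\|a_i\|_2^2 .
$$

For units of the first kind, $a_i$ is the original mean. For units of the second kind, $a_i=1-\sigma_i^2$ and $\mathcal A_i$ are evaluated at the current $l_i$. In both cases they do not depend on $v$. Therefore

$$
\partial_{v_i}\partial_{v_j}L=\langle\mathcal A_i\mathcal A_jR\rangle\quad\text{for all }i,j,\text{ including }i=j.\tag{10}
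$$

For a unit of the second kind, apply (7) with $u=J_i=a_i/\sigma_i^2$. It shows that $X_i:=\partial_{l_i}-\partial_{v_i}$ satisfies $X_iL=0$ on the whole face $v_i=0$. Hence the derivatives of $X_iL$ in $l_i$, and in the parameters of every other unit, vanish on that face. It also follows from stationarity that $\partial_{v_i}L=0$ at the origin for both kinds of units.

For small $s\ge0$, move each unit by $v_i=c_is$, with one exception. If the unit is of the second kind and $c_i<0$, take

$$
(l_i,v_i)=(2c_is,\,-c_is).
$$

The direction of this exceptional move is $c_i(\partial_{v_i}+2X_i)$, and

$$
(\partial_{v_i}+2X_i)^2=\partial_{v_i}^2+4\,\partial_{l_i}X_i .
$$

So every term containing some $X_i$ vanishes from the first two derivatives of $L$ along the path at $s=0$. By (10), the loss changes by $\frac12s^2\langle(\sum_ic_i\mathcal A_i)^2R\rangle+O(s^3)$.

At the origin, $\partial_{v_i}m_i=\|a_i\|_2^2$. For units of the second kind, also $\partial_{l_i}m_i=-\mathbb E[\sigma_i^2(1-\sigma_i^2)]=\|a_i\|_2^2$, because $\mathbb E\sigma_i^2=1$. In every case, then, $m_i=1+c_is\|a_i\|_2^2+O(s^2)$. Rescale each unit as in (5). The resulting encoder tends to the original one as $s\to0$, and the total change in loss is

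$$
s^2\Big[\tfrac12\Big\langle\Big(\sum_ic_i\mathcal A_i\Big)^2R\Big\rangle-\tfrac14\sum_ic_i^2\|a_i\|_2^4\Big]+O(s^3).
$$

Local minimality gives (3). If only units of the first kind move, the path is smooth in $(\mu,\sigma)$, so a positive semidefinite Hessian suffices. $\square$

### A.3 Proof of Theorem 1

The means are free, so (8) holds with $a=\mu_i$. For constant $\sigma_i$, the operator $\mathcal S_i$ multiplies any function that is homogeneous of degree one in $w$ by $\sigma_i^2$. Then (8) and (9) give $K\mu_i=\sigma_i^2\mu_i$.

If the variances are learnable, rescaling gives $\|\mu_i\|_2^2=1-\sigma_i^2$. In particular, active units have nonzero means. Means with different variances are orthogonal because $K$ is symmetric. If $\sigma_i=\sigma_j$, a small rotation of $(\mu_i,\mu_j)$ preserves $L$ and so gives another local minimum. It must therefore preserve $\|\mu_i\|_2$, which forces $\mu_i\perp\mu_j$. The bound $n-1$ follows from $K1=0$.

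Let $I=\{i:\sigma_i^2<\frac12\}$. The variance term of the KL gives $|I|\le\sum_{i\in I}\log(3/\sigma_i)\le C\rho$. The dimension we want to bound is at most $|I|+2\operatorname{Tr}K$, and

$$
\operatorname{Tr}K\le2B\sum_x\pi_x\int q_x^2/q .
$$

Partition $\mathcal X$ into cells according to the integers $t_i=\lfloor\mu_i(x)/\sigma_i\rfloor$, $i\in I$. Since $|\mu(x)|^2\le2\rho$, we have $\sum_{i\in I}\sigma_i^2t_i^2\le4\rho+|I|$. The number of cells is thus at most

$$
e^{4\rho+|I|}\prod_{i\in I}\sum_{t\in\mathbb Z}e^{-\sigma_i^2t^2}\le e^{4\rho+|I|}\prod_{i\in I}\frac3{\sigma_i}\le e^{C\rho}.
$$

For $x,x'$ in the same cell $A$,

$$
\int q_x^2/q_{x'}=\exp\sum_i\frac{(\mu_i(x)-\mu_i(x'))^2}{\sigma_i^2}\le e^{|I|+16\rho}.
$$

Since $q\ge\sum_{x'\in A}\pi_{x'}q_{x'}$, convexity of $1/t$ gives $\int q_x^2/q\le e^{C\rho}/\pi(A)$ for $x\in A$. Summing over $x$ gives $\operatorname{Tr}K\le2Be^{C\rho}$. $\square$

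### A.4 Proof of Theorem 2

Draw $z\sim q$, and then draw $x_1,x_2,\dots$ independently from $\nu_z$. Each $x_k$ has law $\pi$. Let $\omega$ be the law of $(x_1,x_2)$.

**Lemma 1.** *At a local minimum, take $2D$ active units with $\varepsilon_i\le\varepsilon\le\frac12$, and multiply their profiles by arbitrary nonzero constants. Suppose that every kernel $a_i\otimes a_i$ lies within $L^2(\omega)$-distance $\tau$ of one fixed linear space of dimension at most $D$. Then*

$$
\min_i\|a_i\|_2^4\le CB\Big(\tau^2+\varepsilon^2\max_i\|a_i\|_4^4+\varepsilon^8D\max_i\|a_i\|_\infty^4\Big).
$$

*Proof.* The constants can be absorbed into the $c_i$, so (3) still holds.

For a tuple $G$ of kernels $G_j:\mathcal X^j\to\mathbb R$, $1\le j\le9$, define

$$
\mathcal P_G=\sum_j\sum_{x_1,\dots,x_j}G_j(x_1,\dots,x_j)\,w_{x_1}\cdots w_{x_j}\frac{\partial^j}{\partial w_{x_1}\cdots\partial w_{x_j}} .
$$

Let $\|G\|^2$ be the sum over $j$ of the mean of $G_j(x_1,\dots,x_j)^2$ under the sampling above. This is a Hilbert norm.

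By the Leibniz rule, $\mathcal P_G^2R$ is a sum of a bounded number of terms. Each term is a sum over some number $r$ of indices. Its summand is a product of two kernels, which may share indices, with $w_{x_1}\cdots w_{x_r}\,\partial^rR/\partial w_{x_1}\cdots\partial w_{x_r}$. By (4), this last factor is at most $CBW\prod_k(w_{x_k}/W)$ in absolute value. Cauchy–Schwarz then gives

$$
|\langle\mathcal P_G^2R\rangle|\le CB\|G\|^2.\tag{11}
$$

Use $\mathcal S=\sum_{j=0}^7(-\partial_J)^j+\partial_J^8\mathcal S$ and $\sigma^{-2}=1+J$ to write

$$
2\mathcal A=\big(\partial_a^2-\partial_{a^2}\big)+\Big(\partial_{aJ}\partial_{a(2+J)}-\partial_{a^2J}+\sum_{j=1}^7(-\partial_J)^j\partial^2_{a/\sigma^2}\Big)+\partial_J^8\mathcal S\partial^2_{a/\sigma^2}.
$$

We treat the three parts in turn.

- The first part is $\mathcal P_G$ for the single kernel $a\otimes a$.
- The second part is $\mathcal P_G$ for kernels bounded pointwise by $C\varepsilon\sum_ka(x_k)^2$. Hence $\|G\|\le C\varepsilon\|a\|_4^2$.
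- The third part, $\mathcal E$, satisfies $[\mathcal EF]_r\le C\varepsilon^8\|a\|_\infty^2[F]_{r+10}$.

Consider the vectors $(c_i)\in\mathbb R^{2D}$ for which the projection of $\sum_ic_i\,a_i\otimes a_i$ on the given space is zero. They form a subspace of dimension at least $D$. On this subspace, the first two parts of $2\sum_ic_i\mathcal A_i$ have tuple $\sum_ic_iH_i$, where $H_i$ is the tuple of the first two parts of $2\mathcal A_i$ minus the projection of $a_i\otimes a_i$. Thus $\|H_i\|\le\tau+C\varepsilon\|a_i\|_4^2$.

Averaging over an orthonormal basis of the subspace gives a unit vector $(c_i)$ with

$$
\Big\|\sum_ic_iH_i\Big\|^2\le\frac1D\sum_i\|H_i\|^2\le2\max_i\|H_i\|^2 .
$$

Insert this vector in (3) and apply (11). By (4), the terms containing some $\mathcal E_i$ contribute at most $CB\varepsilon^8(\sum_i|c_i|)^2\max_i\|a_i\|_\infty^4$. Finally, $(\sum_i|c_i|)^2\le2D$. $\square$

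We also need stationarity in $\log\sigma_i(x)$. With $g_i=(z_i-\mu_i(x))/\sigma_i(x)$, it reads

$$
1-\sigma_i^2(x)=\mathbb E_{q_x}\big[(g_i^2-1)\ell_x\big].\tag{12}
$$

**The polynomial bound.** The functions $(g_i^2-1)/\sqrt2$ are orthonormal under $q_x$. Bessel's inequality applied to (12) gives $\sum_i(1-\sigma_i^2(x))^2\le2B^2$. Hence $\sum_i\varepsilon_i^2\le2nB^2$.

Set $\varepsilon^2=c/(n(1+B))$ and $D=|\mathcal X|^2\le n^2$. Suppose that $2D$ active units have $\varepsilon_i\le\varepsilon$. Normalize $\|a_i\|_2=1$, so that $\|a_i\|_4^4\le\|a_i\|_\infty^2\le n$. Lemma 1 with $\tau=0$ gives $1\le CB(\varepsilon^2n+\varepsilon^8n^4)$, which is false for small $c$. So there are at most $2n^2+2nB^2/\varepsilon^2\le Cn^2(1+B)^3$ active units.

**The bound independent of $n$.** Put $b=1+B+\rho$.

*Step 1: each $q_x$ overlaps $q$.* We claim that for $0<\delta\le e^{-2}$ and $\Lambda(\delta):=\delta^{-e^{Cb}}$,

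$$
q_x\{z:\ q_x(z)>\Lambda(\delta)\,q(z)\}\le\delta\qquad\text{for all }x.\tag{13}
$$

The KL bound gives $\sum_i[\mu_i^2(x)+(\sigma_i(x)-1)^2]\le2\rho$ and $\sigma_i(x)\ge e^{-\rho-1/2}$. Put $r_i=\sigma_i(x)/\sigma_i(x')$ and $\Delta_i=(\mu_i(x)-\mu_i(x'))/\sigma_i(x')$. Then

$$
\log\frac{q_x}{q_{x'}}=D_{KL}(q_x\|q_{x'})+\sum_i\Big[r_i\Delta_ig_i+\tfrac12(r_i^2-1)(g_i^2-1)\Big],
$$

and $D_{KL}(q_x\|q_{x'})\le\frac12\sum_i[\Delta_i^2+(r_i-1/r_i)^2]$. So this is a quadratic polynomial in $g$ whose $L^2(q_x)$-norm is at most $M=e^{Cb}$.

The same is true of $\Xi=\sum_{x'}\pi_{x'}\log(q_x/q_{x'})$, and Jensen's inequality gives $\log(q_x/q)\le\Xi$. By Gaussian hypercontractivity, the $L^p$-norm of a quadratic polynomial is at most $p-1$ times its $L^2$-norm for $p\ge2$ (Janson, 1997, Chapter 5). Hence $q_x\{\Xi>epM\}\le e^{-p}$. Taking $p=\log(1/\delta)$ proves (13).

*Step 2: weak profiles are spread out.* Define $K_\delta$ by restricting the expectation in $(Ka)(x)$ to the set $\{q_x\le\Lambda(\delta)q\}$. By (13) and $\mathbb E_q\nu_z(x')=\pi_{x'}$,

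$$
\|(K-K_\delta)u\|_\infty\le2b\delta\|u\|_\infty,\qquad|K_\delta(x,x')|\le2b\Lambda(\delta)\pi_{x'}.\tag{14}
$$

Normalize $\|a_i\|_\infty=1$. If $\varepsilon_i\le\delta$, then part 2 of Proposition 1 gives $\|a_i-K_\delta a_i\|_\infty\le C_0b\delta$, for an absolute constant $C_0\ge4$.

Take $\delta_1=1/(2C_0b)$. Every active unit with $\varepsilon_i\le\delta_1$ has $\|K_{\delta_1}a_i\|_\infty\ge\frac12$. By (14), it therefore satisfies

$$
\|a_i\|_2\ge\kappa:=\frac1{4b\Lambda(\delta_1)}.
$$

*Step 3: there are few weak units.* Let $\delta=c\kappa^2/b^2\le\delta_1$ and $\Lambda=\Lambda(\delta)$. By (14), $K_\delta$ has Hilbert–Schmidt norm at most $2b\Lambda$ on $L^2(\pi)$. So at most $(2b\Lambda^2/\delta)^2$ of its singular values exceed $\delta/\Lambda$. Let $\Pi$ be the projection on the corresponding right singular vectors, and put $\tilde a_i=K_\delta\Pi a_i$.

Then $\|K_\delta a_i-\tilde a_i\|_2\le\delta/\Lambda$, and both functions are bounded by $2b\Lambda$. Both marginals of $\omega$ equal $\pi$. So whenever $\varepsilon_i\le\delta$,

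$$
\|a_i\otimes a_i-\tilde a_i\otimes\tilde a_i\|_{L^2(\omega)}\le3C_0b\delta+4b\delta .
$$

The kernels $\tilde a_i\otimes\tilde a_i$ lie in one space of dimension at most $D=\lceil(2b\Lambda^2/\delta)^4\rceil$. Set $\varepsilon=\delta/D$. If $2D$ active units had $\varepsilon_i\le\varepsilon$, Lemma 1 would give $\kappa^4\le Cb^3\delta^2$. This is false for small $c$.

*Step 4: there are few other units.* Let $\mathrm{KL}_i$ be the contribution of unit $i$ to $\mathrm{KL}$, so that $\sum_i\mathrm{KL}_i\le\rho$. Let $T(z)$ be the total variation distance between $\nu_z$ and the law of $x$ given $z_{-i}$. Pinsker's inequality gives

$$
\mathbb E_qT^2\le I(x;z_i\mid z_{-i})\le\mathrm{KL}_i.
$$

Replacing the decoder by the conditional mean of $y$ given $z_{-i}$ changes $\ell_x$ by at most $2BT$, and makes it independent of $g_i$. So (12), Cauchy–Schwarz and (13) give, for every $\delta'\le e^{-2}$,

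$$
\varepsilon_i^2\le8b^2\max_x\mathbb E_{q_x}T^2\le8b^2\big(\delta'+\Lambda(\delta')\,\mathrm{KL}_i\big).
$$

Take $\delta'=\varepsilon^2/(16b^2)$. Every unit with $\varepsilon_i>\varepsilon$ then has $\mathrm{KL}_i\ge\delta'/\Lambda(\delta')$.

In total there are at most $2D+b\Lambda(\delta')/\delta'$ active units. The logarithms of $1/\kappa$, $1/\delta$, $D$, $1/\delta'$ and $\Lambda(\delta')$ are each at most $e^{Cb}$. This proves the second bound.

The whole argument used only stationarity and (3). Restricting it to the units with $\mu_i\not\equiv0$ proves the last assertion of the theorem. $\square$

### A.5 Proof of Corollary 1

(a) Adding or deleting collapsed units does not change the loss. For finite data, the claim therefore follows from Theorem 2.

In general, round $y$ to a finite $\delta$-net of its range. Projecting the decoder onto the closed convex hull of that range does not increase either the original or the rounded loss. For decoders with values in this hull, rounding changes the loss by at most $\delta\sqrt{2B}$, uniformly in $d_1$. For a fixed decoder, the infimum over $q_x$ depends on $x$ only through its rounded target. The rounded problem is therefore a finite one, and its value is constant for $d_1\ge N(B)$. Let $\delta\to0$.

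(b) By (a), the infimum over $d_1$ is attained. At a minimizer, $\mathrm{KL}=I(x;z)+D_{KL}(q\|\gamma)$, so $L\ge L_{\rm RD}+D_{KL}(q\|\gamma)$. Thus $L=L_{\rm RD}$ would force $q=\gamma$. Distinct Gaussian densities are linearly independent, so every $q_x$ would equal $\gamma$. Then $L=\frac12\mathbb E|y-\mathbb Ey|^2>L_{\rm RD}$, a contradiction. $\square$

### A.6 Proof of Proposition 2

Let $u_i$ be the columns of $U$. Rescaling unit $i$ can be compensated by rescaling $u_i$, so again $m_i=1$.

If the bound fails, a dimension count gives coefficients $c_i$, not all zero and supported on units with $\mu_i\not\equiv0$, such that for every $x$,

$$
\sum_ic_i\mu_i(x)u_i=0,\qquad\sum_ic_i\sigma_i^2(x)u_iu_i^\top=0.
$$

Multiply both $\mu_i$ and $\sigma_i^2$ by $1+c_is$. Then rescale to restore $m_i=1$, compensating in $u_i$. This is a continuous path of weights along which the law of $Uz$ given $x$ is constant. Up to a constant, the KL term along the path is

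$$
\tfrac12\sum_i\log\big(1+c_is\,\|\mu_i\|_2^2\big).
$$

This is strictly concave in $s$, so $s=0$ is not a local minimum. $\square$

### A.7 Proof of Theorem 3

Let $\beta\to0$, so that $B\to\infty$, and put $\lambda=\log\log B$. In this proof, constants may depend on the original data and on $d_1$. For $x\ne x'$, define

$$
H_{xx'}=\int\sqrt{q_xq_{x'}}=\prod_i\Big(\frac{2\sigma_i\sigma_i'}{\sigma_i^2+\sigma_i'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu_i-\mu_i')^2}{4(\sigma_i^2+\sigma_i'^2)}\Big),
$$

where primes denote values at $x'$. We have

$$
\tfrac14|y_x-y_{x'}|^2\min(w_x,w_{x'})\le R\le B\sum_{x_1\ne x_2}\sqrt{w_{x_1}w_{x_2}},
$$

and Cauchy–Schwarz gives $\int\min(q_x,q_{x'})\ge H_{xx'}^2/2$. Hence

$$
cB\max H_{xx'}^2\le\langle R\rangle\le CB\max H_{xx'}.\tag{15}
$$

Assign one unit to each pair $\{x,x'\}$. Give it means $1$ and $-1$ at these two inputs, and variance $1/(2\log B)$ at both. Set all other entries to their prior values. Then $H_{xx'}\le1/B$, so this encoder has loss $L_0=(n-1)\lambda/2+O(1)$.

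Put $\tau_{ix}=\max\{0,-\lambda^{-1}\log\sigma_i^2(x)\}$. Two facts hold uniformly on the compact set $\Omega=\{L\le L_0\}$.

1. The KL term gives $\sum_{i,x}\tau_{ix}\le n(n-1)+o(1)$. It also gives $\mu_i^2=O(\lambda)$ and $|\log\sigma_i|=O(\lambda)$.
2. By (15), $H_{xx'}^2=O(\lambda/B)$. So for every pair, some unit has $\sigma_i^2+\sigma_i'^2=O(\lambda/\log B)$. For that unit, $\tau_{ix},\tau_{ix'}\ge1-o(1)$.

Let $\tau^0_{ix}=1$ if unit $i$ is assigned to a pair containing $x$, and let $\tau^0_{ix}=0$ otherwise. The set $\Omega'=\Omega\cap\{\max|\tau-\tau^0|\le\frac12\}$ is compact and contains our encoder.

On $\Omega'$, the unit in fact 2 can only be the one assigned to the pair. All $n(n-1)$ assigned entries are therefore at least $1-o(1)$, and fact 1 forces $\max|\tau-\tau^0|=o(1)$. So the constraint $\max|\tau-\tau^0|\le\frac12$ is never tight on $\Omega'$. A minimizer of $L$ on $\Omega'$ is thus a local minimum of $L$, and all its assigned units are active. $\square$

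### A.8 Proof of Theorem 4

Put $\lambda=B/200$, $A=100\lambda$, $p=e^{-\lambda}$ and $m=\lfloor e^{c_0\lambda}\rfloor$. The absolute constant $c_0\le1/20$ is fixed in Step 2. Take $y_0=0$ with probability $\pi_0=1/(1+mp)$. Take $m$ orthogonal points $y_1,\dots,y_m$ of squared norm $2A$, each with probability $p\pi_0$.

The second moment matrix has eigenvalues $2Ap\pi_0<1$. A linear VAE collapses completely when all these eigenvalues are at most $1$ in our units (Wang and Ziyin, 2022, Theorem 1).

For the nonlinear model, a global minimum has centered means. Put

$$
u_j=\mu(j)-\mu(0),\qquad v_j=|u_j|^2,\qquad t_{jk}=u_j\cdot u_k .
$$

We show that the $u_j$ are linearly independent. In this proof, $\mathbb E$ denotes Gaussian expectation, and $w_j=p\,e^{u_j\cdot z-v_j/2}$ with $z\sim\gamma$. Let $s$ be the logistic function, and let $\xi_v\sim\mathcal N(M,v)$, where $M=v/2-\lambda$.

The reconstruction loss is $A\pi_0\big(mp-\mathbb E[\sum_jw_j^2/(1+\sum_kw_k)]\big)$, and Gaussian tilting gives $\mathbb E[w_j^2/(1+w_j)]=p\,\mathbb Es(\xi_{v_j})$. Hence, for centered means,

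$$
\frac L{p\pi_0}=\sum_j\psi(v_j)+p\Big[I-\frac{\pi_0}2\sum_jv_j-\pi_0\sum_{j<k}t_{jk}\Big],\tag{16}
$$

where

$$
\psi(v)=\frac v2+A\,\mathbb E[1-s(\xi_v)],\qquad I=\frac A{p^2}\,\mathbb E\sum_j\Big[\frac{w_j^2}{1+w_j}-\frac{w_j^2}{1+\sum_kw_k}\Big].
$$

Let $I_{jk}=I_2(v_j,v_k,t_{jk})$ be the expression $I$ with only the points $j$ and $k$ present. Explicitly,

$$
I_{jk}=\frac A{p^2}\mathbb E[w_jw_k\,g(w_j,w_k)],\qquad g(w,w')=\frac{\frac w{1+w}+\frac{w'}{1+w'}}{1+w+w'}\le1.
$$

Comparing denominators gives

$$
\max_{j<k}I_{jk}\le I\le\sum_{j<k}I_{jk}\le I+Ap\sum_{j,k,r\text{ distinct}}e^{t_{jk}+t_{jr}+t_{kr}}.\tag{17}
$$

*Step 1: the norms.* Let $\psi_*=\min\psi$. Testing $M=\lambda^{3/4}$ gives $\psi_*\le\lambda+\lambda^{3/4}+o(1)$. If $\psi(v)\le\psi_*+1$, then $M\le2\lambda^{3/4}$ and $\mathbb P(\xi_v\le0)\le1/25$. So $v$ lies in the interval

$$
V=\{v:\ \sqrt\lambda\le M\le2\lambda^{3/4}\}.
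$$

For $v\in V$, the density of $\xi_v$ is $\phi_v(\xi)=\phi_v(0)e^{\xi M/v-\xi^2/(2v)}$, with $M/v=o(1)$ and $\phi_v(0)=e^{-O(\sqrt\lambda)}$. We have

$$
\psi'(v)=\tfrac12-A\int\chi\,\phi_v,\qquad\chi=s(1-s)^2\le e^{-|\xi|}.
$$

Thus $\int\chi\phi_v\asymp\phi_v(0)$, and $\xi$ has bounded second moment under the law proportional to $\chi\phi_v$. Under that law, the mean of

$$
\partial_v\log\phi_v=\frac{\xi-M-1}{2v}+\frac{(\xi-M)^2}{2v^2}
$$

is $-(1+o(1))M/(2v)$. It follows that $\psi''\ge e^{-O(\sqrt\lambda)}$ on $V$. In particular, $\psi$ has a unique minimizer $v_*$.

At a global minimum, $|\mu(x)|^2\le2B$, so $v_j=O(\lambda)$. Compare (16) with its value for orthogonal $u_j$ of squared norm $v_*$, for which $I_{jk}\le A$. This gives $\sum_j(\psi(v_j)-\psi_*)+pI=O(\lambda m^2p)$. Therefore

$$
v_j\in V,\qquad|v_j-v_*|\le p^{1/3},\qquad I_{jk}=O(\lambda m^2).\tag{18}
$$

*Step 2: the pair interaction.* Tilting gives $I_2(v,v',t)=Ae^t\,\Gamma$, where $\Gamma=\mathbb E\,g(e^\xi,e^{\xi'})$. Here $(\xi,\xi')$ is Gaussian with means $v/2-\lambda+t$ and $v'/2-\lambda+t$, variances $v$ and $v'$, and covariance $t$.

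Let $v,v'\in V$ and $|t|\le c_1\lambda$, for a small absolute constant $c_1$. Integrating only over $[0,1]^2$ shows that $\Gamma\ge e^{-O(c_1^2\lambda)}$, and that $\Gamma\ge e^{-O(\sqrt\lambda)}$ when $t=0$.

Let $\zeta$ be the standardized version of $(\xi,\xi')$. Under the law reweighted by $g$, we have $\mathbb P(|\zeta|^2>r)\le e^{-r/2}/\Gamma$. So the fourth moment of $|\zeta|$ under that law is $O(c_1^4\lambda^2)$. The first derivatives of the Gaussian log-density in $(v,v',t)$ are $O(|\zeta|/\sqrt\lambda+(1+|\zeta|^2)/\lambda)$. Its second derivatives are $O(1/\lambda+|\zeta|^2/\lambda^2)$.

For small $c_1$ and large $\lambda$, the first and second derivatives of $\Gamma$ are therefore at most $\Gamma/10$ in absolute value. On this range,

$$
0.9\,I_2\le\partial_tI_2\le1.1\,I_2,\qquad\partial_t^2I_2\ge0.7\,I_2,\qquad|\partial_vI_2|,\ |\partial_{v'}I_2|\le I_2 .\tag{19}
$$

Moreover, $I_2$ is nondecreasing in $t$ on its whole domain. Indeed, the derivative of a Gaussian expectation in the covariance is the expectation of the mixed partial derivative, and

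$$
-\partial_w\partial_{w'}\frac{w^2+w'^2}{1+w+w'}=\frac{2(w+w'+2ww')}{(1+w+w')^3}\ge0 .
$$

Fix $c_0=\min\{1/20,\,c_1/3\}$. By (19), $I_2(v,v',3\log m)\ge e^{-O(\sqrt\lambda)}m^{2.7}$. Monotonicity and (18) then force $t_{jk}\le3\log m$. The last term of (17) is therefore at most $Am^{12}p$.

*Step 3: the inner products.* Since $1+w+w'\ge\sqrt{(1+w)(1+w')}$,

$$
I_2(v_*,v_*,0)\le2A\,\mathbb E\big[s\sqrt{1-s}\,\big]\,\big(\mathbb E[1-s]\big)^{1/2},\qquad s=s(\xi_{v_*}).
$$

The first expectation is $O(\phi_{v_*}(0))$, which is $O(1/A)$ because $\psi'(v_*)=0$. The second expectation equals $(\psi_*-v_*/2)/A=o(1)$. So $I_2(v_*,v_*,0)=o(1)$.

Put $Q(t)=I_2(v_*,v_*,t)-\pi_0t$ for $|t|\le c_1\lambda$. By (19), $Q$ is convex, and its minimizer satisfies $0<t_*=O(\sqrt\lambda)$. Since $I_2(v_*,v_*,t_*)\ge\pi_0/1.1$, we have $Q''\ge c$ within distance $1$ of $t_*$. Hence $Q(t)\ge Q(t_*)+c(t-t_*)^2/\lambda$. Together with (18) and (19), this gives

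$$
I_{jk}-\pi_0t_{jk}\ge Q(t_*)+\frac c\lambda(t_{jk}-t_*)^2-O(\lambda m^2p^{1/3})\tag{20}
$$

when $t_{jk}\ge-c_1\lambda$. It also holds when $t_{jk}<-c_1\lambda$. In that case the left side is at least $c_1\lambda/2$, while $Q(t_*)\le o(1)$ and $|t_{jk}|=O(\lambda)$.

The matrix $G_*=(v_*-t_*)\mathrm{Id}+t_*\mathbf 1\mathbf 1^\top$ has all eigenvalues at least $\lambda$. Since $d_1\ge m$, it is the Gram matrix of the $u_j$ for some encoder. Comparing the global minimum with that encoder, using (16)–(18) and (20), gives

$$
\sum_{j<k}(t_{jk}-t_*)^2=O\big(\lambda^2m^4p^{1/3}+\lambda^2m^{12}p\big)=o(1).
$$

With (18), the Gram matrix of the optimal $u_j$ is within $o(1)$ of $G_*$ in Frobenius norm. It therefore has rank $m=\lfloor e^{c_0B/200}\rfloor$. $\square$
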